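# Particle Filtering with Polynomial Observations, Uniformly in the Noise Level, the State Dimension and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time filtering when the data are a nonlinear function of the state, recorded with little or no noise. The filter then lies on or near a curved manifold, and particle filters (PFs) have been available only for special shapes. We construct a PF for polynomial observation maps, which works by intersecting the manifold with random ellipsoids. For a stable signal with additive Gaussian noise, and data generated by the model, we prove that its $\mathbb L_r$-error with $N$ particles is at most $C/\sqrt N$ for $1\le r<2$. The constant depends only on $r$, the number of observed components, the degree and one stability parameter. It does not depend on the noise level, the dimension of the state, the time, or the coefficients of the observation map, which may have critical points. The proof rests on a dimension-free quantitative Sard theorem for Gaussian polynomials.

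## 1 Introduction

In filtering, a Markov chain $\{X_n\}_{n\ge0}$ in $\mathbb R^{d_x}$ is seen only through data $\{Y_n\}_{n\ge1}$ in $\mathbb R^m$, and one wants the law of $X_n$ given $Y_{1:n}$ as the data arrive. PFs approximate this law by $N$ samples that are moved, weighted and resampled [4]. They struggle when the data are accurate. Take
$$Y_n=h_n(X_n)+\Delta^{1/2}\epsilon_n .\tag{1.1}$$
For small $\Delta$ the filter is concentrated near $\{x:h_n(x)=y_n\}$, and particles moved by the dynamics almost all miss this set.

Zhumekenov, Beskos, Crisan, Jasra and Kantas [21] treat linear $h_n$. They regard the observation as a constraint on $(X_n,\epsilon_n)$ and parameterize the resulting affine space. For fixed $n$ and $N$, they prove that the error of their PF converges to that of the noiseless PF as $\Delta\downarrow0$. They leave nonlinear manifolds as future work. In [20], which uses sequential Markov chain Monte Carlo (MCMC) instead, the same authors call the design of proposals between such manifolds an open question, and expect a solution to reach at best low-dimensional problems. PFs have since been built for products of affine spaces and spheres [1], and for rays [17]. General curved manifolds are left open in [1]. The classical time-uniform results for PFs [5, 7, 18] concern a fixed model, and their constants depend on its likelihood and its transition kernel.

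The main idea of this article is to avoid parameterizing the manifold. Each particle draws a random $m$-dimensional ellipsoid, every point of which is distributed according to the dynamics, and moves to the points where the ellipsoid meets the manifold. This requires solving $m+1$ equations in $m+1$ unknowns, whatever $d_x$ is. Random sections have been used for static sampling on manifolds [2, 13], and these ellipsoids appear in an anticoncentration proof of Kane [10, Lemma 7]. The difficulty lies in the weights. They are inverse Jacobians, so they are unbounded near critical points, and a polynomial of fixed degree can have exponentially many critical values as $d_x$ grows.

The contributions are the following.

- (i) We construct a PF for polynomial observation maps that applies without change to ordinary, low, partially degenerate and zero noise.
- (ii) We prove that it converges at the Monte Carlo rate, uniformly in the noise level, the state dimension, the time and the coefficients of the map. To our knowledge, no PF was known to have these properties for nonlinear observations.
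- (iii) We prove a Sard inequality that controls every moment of the inverse Jacobian on a typical level set, with no dependence on the dimension or the coefficients.

These are, respectively, Algorithms 1 and 2, Theorem 3.1 and Theorem 3.2.

Section 2 describes the models. Section 3 gives the algorithm and the results, Section 4 gives examples and Section 5 concludes. The results of Section 3 are proved in Appendix A.

## 2 Modeling and Filtering

### 2.1 State-Space Model

Let $X_0=x_0$ be given and, for $n\ge1$,
$$X_n=F_n(X_{n-1})+\nu_n,\qquad Y_n=H_n(X_n,\epsilon_n).$$
The vectors $\nu_n\in\mathbb R^{d_x}$ and $\epsilon_n\in\mathbb R^{d_\epsilon}$ are independent standard Gaussians, and $F_n$ is measurable. Any positive definite signal covariance reduces to this case by a linear change of variables. Put $d=d_x+d_\epsilon$. The map $H_n:\mathbb R^d\to\mathbb R^m$ is polynomial, and its derivative has rank $m$ at some point, hence almost everywhere.

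### 2.2 Noise Parameterization and Degenerate Noise

Following [20, 21], we include the noise in the state. Let $Z_n=(X_n,\epsilon_n)$, $Z_0=(x_0,0)$ and $\widetilde F_n(x,\epsilon)=(F_n(x),0)$. Then
$$Z_n=\widetilde F_n(Z_{n-1})+\xi_n,\qquad Y_n=H_n(Z_n),$$
with $\xi_n$ standard Gaussian in $\mathbb R^d$. This model has degenerate noise. In (1.1), the number $\Delta^{1/2}$ has become a coefficient of $H_n$. A bound that is uniform in the coefficients is therefore uniform in $\Delta$.

For a map $H$ into $\mathbb R^m$, set
$$J_H=\det(\partial H\,\partial H^\top)^{1/2},\qquad \mathsf M_H^y=\{z:H(z)=y,\ J_H(z)>0\}.$$
Write $\mathsf M_n^y=\mathsf M_{H_n}^y$ and $G_n=1/J_{H_n}$. Let $\mathcal H$ be $(d-m)$-dimensional surface measure. Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$, with $\gamma=\gamma_1$. Define
$$Q_n^yf(z)=\int_{\mathsf M_n^y}f(z')\,G_n(z')\,\gamma(z'-\widetilde F_n(z))\,\mathcal H(dz').$$
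By the coarea formula, $\mathbb E[f(Z_n)u(Y_n)\mid Z_{n-1}=z]=\int u(y)Q_n^yf(z)\,dy$.

Let $\mu_n$ denote the law of $Z_n$, and also its density when $n\ge1$. With $Q_k=Q_k^{Y_k}$ and $s\le n$, put
$$\eta_{s,n}=\mu_sQ_{s+1}\cdots Q_n,\qquad \pi_{s,n}=\eta_{s,n}/\eta_{s,n}(1).$$
Then $\eta_{s,n}(1)$ is the density of $Y_{s+1:n}$ at the data, and $\pi_{s,n}$ is the law of $Z_n$ given $Y_{s+1:n}$. The filter is $\pi_n=\pi_{0,n}$.

## 3 Filtering with Polynomial Observations

### 3.1 Random Ellipsoids and Particle Filters

Let $\mathbb S^m$ be the unit sphere of $\mathbb R^{m+1}$ and $\kappa=2(2\pi)^{m/2}$. A *Gaussian matrix* is one with independent $\mathcal N(0,1)$ entries. The algorithm uses the following formula of Crofton type, proved in Appendix A.1.

**Proposition 3.1.** *Let $H:\mathbb R^d\to\mathbb R^m$ have degree at most $D$, and let $a\in\mathbb R^d$ and $y\in\mathbb R^m$. Let $\Gamma$ be a $d\times(m+1)$ Gaussian matrix and $\Theta=\{\theta\in\mathbb S^m:a+\Gamma\theta\in\mathsf M_H^y\}$. Almost surely $\Theta$ has at most $2D^m$ points, and for measurable $f\ge0$,*
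$$\mathbb E\sum_{\theta\in\Theta}f(a+\Gamma\theta)=\kappa\int_{\mathsf M_H^y}f(z)\gamma(z-a)\,\mathcal H(dz).\tag{3.1}$$

**Algorithm 1 (Ellipsoid PF started at time $s$).** Sample $Z_s^1,\dots,Z_s^N$ independently from $\mu_s$. For $n=s+1,s+2,\dots$:

1. **Intersect.** For each $i$, put $a^i=\widetilde F_n(Z_{n-1}^i)$, draw a new $d\times(m+1)$ Gaussian matrix $\Gamma^i$, and find $\Theta^i=\{\theta\in\mathbb S^m:a^i+\Gamma^i\theta\in\mathsf M_n^{Y_n}\}$.
2. **Weight.** Form $\Lambda_n^i=\kappa^{-1}\sum_{\theta\in\Theta^i}G_n(a^i+\Gamma^i\theta)\,\delta_{a^i+\Gamma^i\theta}$.
3. **Estimate.** Set $\pi_{s,n}^N=\sum_i\Lambda_n^i\big/\sum_i\Lambda_n^i(1)$.
4. **Resample.** Draw $Z_n^1,\dots,Z_n^N$ independently from $\pi_{s,n}^N$.

If every $\Theta^i$ is empty, the run stops and returns the zero measure from then on. Since a run can die, we overlap runs of finite length, in the spirit of limited-memory filtering [9].

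**Algorithm 2 (Ellipsoid PF with restarts).** Let $N\ge2$ and $\ell=\lceil(\log N)^2\rceil$.

1. Simulate $N$ independent copies of $\{Z_n\}$, ignoring the data.
2. At times $0,\ell,2\ell,\dots$, start Algorithm 1 from these copies and run it for $2\ell$ steps.
3. At time $n$, report $\pi_n^N=\pi_{s(n),n}^N$, where $s(n)=\ell\max\{0,\lceil n/\ell\rceil-2\}$.

At most two runs are active at once. The polynomial $\theta\mapsto H_n(a^i+\Gamma^i\theta)$ is determined by a number of evaluations that depends only on $m$ and the degree $D$. For fixed $(m,D)$, a time step therefore takes $O(N)$ evaluations of $F_n$, $H_n$ and $\partial H_n$, and $O(Nd)$ further operations. It also requires solving at most $2N$ polynomial systems of fixed size, which we assume is done exactly. For $m=1$ this means finding the roots of a trigonometric polynomial of degree at most $D$.

### 3.2 A Uniform Convergence Result

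We work under the following assumption, in which $\operatorname{Ent}[U]=\mathbb E[U\log U]-\mathbb E[U]\log\mathbb E[U]$.

**(A1)** There are $D\in\mathbb N$ and $L>0$ such that, for every $n\ge1$:

1. $H_n$ is a polynomial map of degree at most $D$, and $J_{H_n}\not\equiv0$.
2. $F_n(X_{n-1})$ can be coupled with a vector $W_n$ such that $|F_n(X_{n-1})-W_n|\le L$ almost surely and, for all smooth bounded Lipschitz $f$,
$$\operatorname{Ent}[f(W_n)^2]\le2L^2\,\mathbb E|\nabla f(W_n)|^2.$$

The second part of 1. says that $Y_n$ has a density. For (1.1) it is automatic when $\Delta>0$. No lower bound on the Jacobian is imposed, and level sets may be disconnected, unbounded or singular. Condition 2. is a logarithmic Sobolev inequality up to a bounded displacement. It concerns only the marginal laws of the signal, and does not involve the filter or the data. We verify it for two families of signals in Section 4.

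Below, $\mathbb E$ averages over the algorithm and over data generated by the model. The main result is proved in Appendices A.3–A.5.

**Theorem 3.1.** *For every $r\in[1,2)$ there is a finite $C=C(r,m,D,L)$ with the following property. For every model satisfying (A1), in any dimensions $d_x$ and $d_\epsilon$, every $N\ge2$ and every bounded measurable $\varphi$,*
$$\sup_{n\ge1}\ \mathbb E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^r\big]^{1/r}\le\frac{C\|\varphi\|_\infty}{\sqrt N}.$$

**Remark 3.1.** For (1.1), accuracy $\varepsilon$ thus needs $O(\varepsilon^{-2})$ particles, with one constant for all $\Delta$, $d_x$ and $n$. Dependence on $m$ is to be expected, since even the optimal proposal degenerates as the number of informative observations grows [15].

**Remark 3.2.** The average over the data matters. Take $m=1$, $F_1=0$, $y_1=0$ and $h_1(x)=\sum_i(x_i^2-1)^2+(v^\top x)^2$ with $v\in\mathbb Z^{d_x}$. As $\Delta\downarrow0$, the filter concentrates on the sign vectors orthogonal to $v$, if there are any. Finding one is the NP-hard partition problem. One should therefore not expect such a bound for every fixed data sequence.

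### 3.3 A Dimension-Free Sard Inequality

The weights are controlled by the next result, proved in Appendix A.2.

**Theorem 3.2.** *For every $p\in[1,\infty)$ there is a finite $C=C(p,m,D)$ such that, for every $d$ and every polynomial map $H:\mathbb R^d\to\mathbb R^m$ of degree at most $D$,*
$$\int_{\mathbb R^m}\Big(\int_{\mathsf M_H^y}J_H(z)^{-p}\,\gamma(z)\,\mathcal H(dz)\Big)^{1/p}dy\le C.$$

**Remark 3.3.** For $p=1$ this follows from the coarea formula. For large $p$, it says that few level sets carry appreciable Gaussian mass where the Jacobian is small. Yomdin's quantitative Sard theorem [19] controls all nearly critical points in a ball, with constants that depend on the dimension. The dimension-free estimates of [11] concern the density of $H$, that is, the inner integral for $p=1$, and depend on a nondegeneracy parameter.

## 4 Examples

### 4.1 Stable Linear Dynamics

Let $F_n(x)=Bx+f_n(x)$, where $|f_n|\le R$ and $\sum_{j\ge0}\|B^j\|\le K$ in operator norm. Let $X^0$ be the chain with the same starting point and noise but with $f_n=0$, and put $W_n=BX_{n-1}^0$. This vector is Gaussian with covariance at most $K^2I$. Moreover $|F_n(X_{n-1})-W_n|=|X_n-X_n^0|\le KR$. So (A1) 2. holds with $L=K\max\{1,R\}$. For the signal of [21, Section 5.1], where $B=0.9I$, one can take $L=10$ in every dimension.

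### 4.2 Nonlinear Dynamics

Let $F_n=F_n^0+f_n$, where $F_n^0$ is $\rho$-Lipschitz, $\rho<1$ and $|f_n|\le R$. The signal may have several wells. Define $X^0$ as above and put $W_n=F_n^0(X_{n-1}^0)$. Logarithmic Sobolev constants add under convolution and are multiplied by at most $\rho^2$ under $F_n^0$. The constant of $W_n$ is therefore at most $\rho^2/(1-\rho^2)$. Also $|X_n-X_n^0|\le R/(1-\rho)$. So (A1) 2. holds with $L=\max\{1,R\}/(1-\rho)$.

Either signal may be observed through the energy $|x|^2$, squared distances to $m\le d_x$ beacons in general position, or a nearly redundant pair such as $(x_1,\,x_1^2+10^{-9}x_2)$. The noise may be additive, multiplicative, or absent from some or all components.

## 5 Conclusions

For a fixed number of polynomial observations of a stable signal, the number of particles need not grow as the noise vanishes, the state dimension increases or time passes. In comparison with [1, 21], the method needs no parameterization of the manifold. In comparison with [20], it needs no Markov chain to mix on the manifold, so disconnected level sets cause no difficulty.

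The result has limits. The constant comes from compactness arguments and a structure theorem, and we give no usable numerical value for it. We report no simulations. Non-Gaussian signal noise and nonlinear diffusions, which [21] handles for linear observations, are not covered. Nor are non-polynomial observation maps.

## A Proofs and Auxiliary Material

Constants $C,c>0$ may change from line to line.

### A.1 Proof of Proposition 3.1

The map $(\Gamma,\theta)\mapsto a+\Gamma\theta$ is a submersion. By parametric transversality, almost surely every $\theta\in\Theta$ is a nondegenerate solution of $H(a+\Gamma\theta)=y$, $|\theta|^2=1$. Bézout's theorem gives $|\Theta|\le2D^m$.

Multiply the left side of (3.1) by $u(y)\ge0$ and integrate in $y$. The area formula gives
$$\int_{\mathbb S^m}\mathbb E\big[f(z)\,u(H(z))\,|\det(\partial H(z)\Gamma E_\theta)|\big]\,d\theta,\qquad z=a+\Gamma\theta,$$
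where the columns of $E_\theta$ form an orthonormal basis of $\theta^\perp$. The matrix $\Gamma E_\theta$ is Gaussian and independent of $\Gamma\theta$. So the integral equals $\kappa'\int f\,u(H)J_H\,\gamma(z-a)\,dz$, with $\kappa'$ depending only on $m$.

The coarea formula now gives (3.1), with $\kappa'$, for almost every $y$. If $f$ is continuous with compact support in $\{J_H>0\}$, both sides are continuous in $y$. On the left this follows from transversality, the implicit function theorem and bounded convergence. Hence the identity holds for every $y$, and then for every measurable $f\ge0$. Taking $H$ linear and $y=H(a)$ shows that $\kappa'=\kappa$. ∎

Taking $f=1$ and rescaling, we obtain
$$\int_{\mathsf M_H^y}\gamma_t(z-a)\,\mathcal H(dz)\le D^m(2\pi t)^{-m/2}\le D^m,\qquad t\in\{\tfrac12,1\}.\tag{A.1}$$

### A.2 Proof of Theorem 3.2

We first change variables in $y$ so that the Jacobian has order one. We then write $H$, up to a small error, as a function of boundedly many polynomials whose gradients are almost never close to dependent. Finally we apply a finite-dimensional Sard theorem to the outer function.

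In this subsection, polynomials are evaluated at a standard Gaussian vector. We write $\|f\|=\mathbb E[|f|^2]^{1/2}$, and $f^{[k]}$ for the component of $f$ in the $k$th Hermite chaos. By hypercontractivity, each $\mathbb L_p$-norm of $|f|$ and of $|\partial f|$ is at most $C\|f\|$, where $C$ depends only on $p$ and the degree. We use three further known results.

**(CW)** [3]. If $f\ne0$ is scalar of degree at most $k$, then $\mathbb P(|f|\le t\|f\|)\le Ck\,t^{1/k}$, with $C$ universal.

**(K)** [10, Proposition 11]. Given $k$ and $c,A>0$, there is $C=C(k,c,A)$ as follows. Suppose $f$ is scalar of degree $k$, $\|f\|\le1$ and $\mathbb P(|\nabla f|<t)>t^A$. Then there are at most $C$ pairs of polynomials $(f_i,f_i')$, of degrees less than $k$ and summing to $k$, such that
$$\|f_i\|\,\|f_i'\|\le Ct^{-c},\qquad\Big\|\Big(f-\sum_if_if_i'\Big)^{[k]}\Big\|\le Ct^{1-c}.$$

**(Y)** (A form of Yomdin's theorem [19].) If $h:\mathbb R^K\to\mathbb R^m$ has degree at most $k$, then
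$$\operatorname{vol}h\big(\{u:|u|\le R,\ J_h(u)\le\lambda\}\big)\le C(K,k,m)\,R^m\lambda .$$

To see this form, use semialgebraic choice to find a right inverse $\iota$ of $h$, from the image into the set in braces. It is $C^1$ off a null set. By Cauchy–Binet, $\partial h\,\partial\iota=I$ implies $\lambda\det(\partial\iota^\top\partial\iota)^{1/2}\ge1$. So the volume is at most $\lambda$ times the $m$-dimensional volume of the range of $\iota$. That range is a semialgebraic subset of the ball, of dimension at most $m$ and of complexity bounded in terms of $(K,k,m)$. Its volume is therefore at most $CR^m$ [19].

The first lemma quantifies the link between algebraic independence and a nonvanishing Jacobian; compare [11, 14].

**Lemma A.1.** *There are $k$ and $c>0$, depending only on $(m,D)$, as follows. If $H$ has degree at most $D$ and $J_H\not\equiv0$, then some polynomial map $\Pi:\mathbb R^m\to\mathbb R^m$ of degree at most $k$ satisfies $\|\Pi\circ H\|^2=m$ and $\mathbb E[J_{\Pi\circ H}^2]\ge c$.*

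*Proof.* Choose $k$ with $q:=\binom{k+m}m>2\binom{kD+m-1}{m-1}$. The law of $H$ has a density, so the polynomials of degree at most $k$ have a basis $\Pi_1,\dots,\Pi_q$ that is orthonormal for this law. Let $\Psi=(\Pi_i\circ H)_{i\le q}$. For a $d\times q$ Gaussian matrix $\Gamma$, define $\psi(\theta)=\Psi(\Gamma\theta)$ on $\mathbb S^{q-1}$. Integrals over the sphere are taken with its uniform probability measure.

We have $\mathbb E\int|\psi|^2=q$. The vectors $\psi(e_1),\dots,\psi(e_q)$ are independent with second moment matrix $I$, so their determinant $\delta(\psi)$ has second moment $q!$. It is a polynomial of bounded degree in $\Gamma$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ the map $\psi$ lies in the compact set
$$\mathcal K=\Big\{\psi:\mathbb S^{q-1}\to\mathbb R^q\text{ of degree}\le kD:\ \int|\psi|^2\le C,\ |\delta(\psi)|\ge\tfrac12\Big\}.$$

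Every $\psi\in\mathcal K$ has rank at least $m$ somewhere. Suppose instead that its maximal rank is $j<m$. By the constant rank theorem, there are a nonempty open set $O$ and a $j$-dimensional great subsphere $\mathbb S'$ with $\psi(O)\subset\psi(\mathbb S')$. Polynomials of degree at most $kD$ on $\mathbb S'$ form a space of dimension at most $2\binom{kD+j}j<q$. So a nontrivial combination of the components of $\psi$ vanishes on $\mathbb S'$, hence on $O$, hence everywhere. This contradicts $\delta(\psi)\ne0$.

Write $|\wedge^mT|^2$ for the sum of the squared $m\times m$ minors of a matrix $T$. By compactness, $\int|\wedge^md\psi|^2\ge c$ on $\mathcal K$. Now $d\psi(\theta)=\partial\Psi(\Gamma\theta)\Gamma E_\theta$, with $\Gamma E_\theta$ Gaussian and independent of $\Gamma\theta$. Therefore
$$c\le\mathbb E\int|\wedge^md\psi|^2=m!\binom{q-1}m\sum_{|I|=m}\mathbb E\big[J^2_{(\Pi_i)_{i\in I}\circ H}\big].$$
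Take the index set $I$ with the largest term. ∎

The next lemma is a variant of the decompositions in [6, 10]. It concerns a sequence $\tau=\tau_j\to0$. All objects, including the dimension $d$, may depend on $j$ unless they are called *fixed*. We pass to subsequences freely. A vector of polynomials is *moderate* if it has fixed length, bounded degree and norm at most $\tau^{-C}$ for a fixed $C$.

**Lemma A.2.** *Let $H$ be moderate of degree at most $k$, and fix $B>0$. Along a subsequence, $H=h(U)+e$, where $\|e\|\le\tau^B$ and $h$ is a polynomial map of bounded degree. The vector $U$ has fixed length, and its components are polynomials of norm one and degree at most $k$. For every fixed $A$ and all large $j$,*
$$\mathbb P\big(|v^\top\partial U|\ge\tau^{3k+2}|v|\ \text{for all }v\big)\ge1-\tau^A.\tag{A.2}$$

*Proof.* A *block* of order $k$ is a vector $U^k$ of fixed length, possibly empty, whose components are orthonormal in the $k$th chaos. Call it *regular* if, for every fixed $A$, every sequence of unit vectors $v$ and every moderate scalar $R$ of degree less than $k$,
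$$\mathbb P\big(|\nabla(v^\top U^k+R)|<\tau\big)\le\tau^A\quad\text{for all large }j.$$
Call a polynomial *reducible* if it is a sum of a fixed number of products $ff'$ of degree at most $k$, with $f$ and $f'$ moderate of degree less than $k$.

Suppose $U^k$ is not regular. Along a subsequence the displayed bound fails for some $A$, $v$ and $R$, and $\|v^\top U^k+R\|\le\tau^{-C_0}$ for a fixed $C_0$. Apply (K) to $\tau^{C_0}(v^\top U^k+R)$, with $t=\tau^{C_0+1}$ and $c=1/(4C_0+4)$. This gives a reducible $S_0$ such that, for large $j$,
$$\|v^\top U^k-S_0^{[k]}\|\le C\tau^{3/4}\le\tau^{1/2}.\tag{A.3}$$

*Step 1: the top degree.* Let $H$ have length $s$. We show by induction on $s$ that $H=TU^k+S+e$, where $T$ is a matrix, $U^k$ is a regular block, the components of $S$ are reducible and $\|e\|\le s\tau^B$. Let $\Sigma$ be the Gram matrix of the components of $H^{[k]}$. There are three cases.

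- Suppose $\det\Sigma\le\tau^{2sB}$ along a subsequence. After an orthogonal transformation of the components, $\|H_s^{[k]}\|\le\tau^B$. Put $H_s^{[k]}$ into $e$ and $H_s-H_s^{[k]}$ into $S$, and apply the induction hypothesis to the other components.
- Otherwise $U^k=\Sigma^{-1/2}H^{[k]}$ is a block. If it is regular, take $T=\Sigma^{1/2}$ and $S=H-H^{[k]}$.
- If it is not regular, take $v$ and $S_0$ from (A.3), and replace $H$ by $H-\Sigma^{1/2}vS_0$. It suffices to decompose this new moderate vector. By Hadamard's inequality, in an orthonormal basis containing $v$, the new $\det\Sigma$ is at most $\tau$ times the old one.

Initially $\det\Sigma\le\tau^{-C}$. So the third case occurs only a bounded number of times before one of the others applies.

*Step 2: lower degrees.* We show by induction on $k$ that $H=h(U)+e$ with $\|e\|\le\tau^B$, where $U=(U^1,\dots,U^k)$ consists of regular blocks of orders $1,\dots,k$. The case $k=0$ is trivial. For $k\ge1$, apply Step 1 with $B+1$. Then apply the induction hypothesis to the vector of all factors occurring in $S$, with a much larger value of $B$. These factors are moderate, so by hypercontractivity, replacing them by their approximations changes $S$ by at most $\tau^{B+1}$ in norm. The total error is at most $\tau^B$ for large $j$.

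*Step 3: proof of (A.2).* The event $|\partial U|>1/\tau$ has probability smaller than any fixed power of $\tau$. Outside it, suppose that $|v^\top\partial U|<\tau^{3k+2}$ for a unit vector $v=(v^1,\dots,v^k)$. Let $i$ be the largest index with $|v^i|\ge\tau^{3i}$, and put $w=(v^1,\dots,v^i,0,\dots,0)/|v^i|$. Then
$$|w^i|=1,\qquad|w|\le\tau^{-3k},\qquad|w^\top\partial U|\le(k+1)\tau^2.$$
For each $i$, the vectors that vanish beyond block $i$ and have the first two properties admit a $\tau^3$-net of size at most $\tau^{-C}$. A nearest net point $w'$ satisfies $|w'^\top\partial U|<\tau$. Apply regularity of $U^i$ to the net point for which this event is most likely. Its probability is eventually smaller than any fixed power of $\tau$. A union bound gives (A.2). ∎

*Proof of Theorem 3.2.* We may assume that $p>1$ and $J_H\not\equiv0$. It suffices to find $g\ge0$ on $\mathbb R^m$ with
$$\int g\le C,\qquad\mathbb E\big[(J_H\,g(H))^{1-p}\big]\le C.\tag{A.4}$$
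Indeed, let $\Phi(y)$ be the inner integral in the theorem. Hölder's inequality gives $\int\Phi^{1/p}\le(\int\Phi g^{1-p})^{1/p}(\int g)^{1-1/p}$. By the coarea formula, $\int\Phi g^{1-p}$ is the expectation in (A.4).

Take $\Pi$ from Lemma A.1. If $\tilde g$ satisfies (A.4) for $\Pi\circ H$, then $g=\tilde g(\Pi)|\det\partial\Pi|$ satisfies it for $H$. This is because $J_{\Pi\circ H}=|\det\partial\Pi(H)|\,J_H$, and $\int g\le k^m\int\tilde g$ by the area formula and Bézout's theorem. Replacing $D$ by $kD$, we may thus assume that $H$ is *normalized*: $\|H\|^2=m$ and $\mathbb E[J_H^2]\ge c$.

Put $b=m(3D+3)+1$. We claim that for every $A$ there is $\tau_0>0$ as follows. For every $\tau\le\tau_0$ and every normalized $H$, in any dimension, some $g_\tau\ge0$ satisfies
$$\int g_\tau\le\tau^{-b},\qquad\mathbb P\big(J_H\,g_\tau(H)<1\big)\le\tau^A.\tag{A.5}$$

Suppose not, and take a sequence of counterexamples with $\tau\to0$. By (CW) applied to $J_H^2$, there is a fixed $B$ with $\mathbb P(J_H<\tau^B)\le\tau^{A+1}$. By Lemma A.2,
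$$H=\hat h(U,U'),\qquad\hat h(u,u')=h(u)+\tau^{B+m}u',\qquad\|U'\|\le1.$$
For large $j$, the following hold together with probability at least $1-\tau^A$:

- $|(U,U')|$, $|\partial U'|$ and $|\partial H|$ are at most $1/\tau$;
- $J_H\ge\tau^B$;
- the event in (A.2) occurs, with $k=D$.

At such a point, every $w\in\mathbb R^m$ satisfies $|w^\top\partial H|\ge\tau^{B+m-1}|w|$, since $J_H$ is the product of the singular values of $\partial H$. Hence
$$\tau^{3D+2}|w^\top\partial h(U)|\le|w^\top\partial H|+\tau^{B+m}|w^\top\partial U'|\le2|w^\top\partial H|.$$
It follows that $|w^\top\partial\hat h(U,U')|\le3\tau^{-3D-2}|w^\top\partial H|$. So $J_{\hat h}(U,U')\le\omega J_H$, where $\omega=(3\tau^{-3D-2})^m$. Define
$$S_i=\hat h\big(\{|(u,u')|\le1/\tau,\ J_{\hat h}\le2^{i+1}\omega\}\big),\qquad g_\tau=\sum_{i:\ \tau^B/2\le2^i\le\tau^{-m}}2^{-i}\mathbf 1_{S_i}.$$
At a point as above with $2^i\le J_H<2^{i+1}$, we have $H\in S_i$, so $J_Hg_\tau(H)\ge1$. By (Y), $\int g_\tau\le C\omega\tau^{-m}\log(1/\tau)$, with $C$ fixed along the sequence. This is at most $\tau^{-b}$ for large $j$. The contradiction proves (A.5).

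The exponent $b$ does not depend on $A$. Take $A=(b+1)p$ and $g=\sum\tau^{b+1}g_\tau$, summed over the dyadic $\tau\le\min\{\tau_0,1\}$. Then $\int g\le2$, and $\mathbb P(J_Hg(H)<t)\le Ct^p$ for all $t>0$. This gives (A.4). ∎

### A.3 Bounds on the Filtering Operators

From now on, constants depend only on $(m,D,L)$ and the exponents involved. Split $\xi_k=\xi_k'+\xi_k''$ into independent $\mathcal N(0,I/2)$ vectors. Let $\bar\mu_k$ be the law of $\widetilde F_k(Z_{k-1})+\xi_k'$. Then $Q_k^y=P_kK_k^y$, where
$$P_kg(z)=\mathbb E\,g(\widetilde F_k(z)+\xi_k'),\qquad K_k^yf(v)=\int_{\mathsf M_k^y}f(z)G_k(z)\gamma_{1/2}(z-v)\,\mathcal H(dz).$$
The norm $\|\cdot\|_p$ of a function is taken under the law of its argument, which is $\mu_k$, $\bar\mu_k$ or a product of two copies.

**Lemma A.3.** *Let $M$ have the property required of $F_n(X_{n-1})$ in (A1) 2. Let $\xi'\sim\mathcal N(0,I/2)$ be independent of $M$, and put $V=M+\xi'$ and $Pg(a)=\mathbb Eg(a+\xi')$. Let $p>1$.*

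*(a) There are $1<p_-<p<p_+$ with $\|Pg(M)\|_{p_+}\le C\|g(V)\|_{p_-}$.*

*(b) There is $a_0\ge1$, depending only on $L$, such that if $0\le g\le1$ and $\alpha=\mathbb Eg(V)$, then $\mathbb P\big(Pg(M)\ge(\alpha/2)^{a_0}\big)\ge3/4$.*

*(c) There is $a_1>0$ such that if $\mathbb Eg(V)=0$ and $0<\|g\|_p<\infty$, then $\|Pg\|_1\le\big(1-c(\|g\|_1/\|g\|_p)^{a_1}\big)\|g\|_1$.*

*Proof.* Let $W$ be the vector coupled with $M$. Hölder's inequality, applied to the ratio of two Gaussian densities, gives for $g\ge0$ and $\lambda>1$
$$Pg(a')\le e^{|a-a'|^2/(\lambda-1)}\,[P(g^\lambda)(a)]^{1/\lambda}.\tag{A.6}$$

(a) We use the argument of Gross [8]. By approximation, let $g$ be smooth with bounded derivatives, and bounded above and away from zero. For $0\le t\le1/2$, let $u_t=g*\gamma_{1/2-t}$. Let $\mathbb E_t$ integrate against the law of $W$ convolved with $\gamma_t$. That law satisfies the inequality in (A1) 2. with $L^2+t$ in place of $L^2$. Put $q=q(t)=1+(p-1)L^2/(L^2+t)$. Differentiation gives
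$$\mathbb E_t[u_t^q]\,\frac d{dt}\log\mathbb E_t[u_t^q]^{1/q}=\frac{q'}{q^2}\operatorname{Ent}_t[u_t^q]+\frac{q-1}2\,\mathbb E_t\big[u_t^{q-2}|\nabla u_t|^2\big]\ge0.$$
Thus $\|Pg(W)\|_p\le\|g(W+\xi')\|_{p_1}$, where $p_1=q(1/2)<p$. Apply this to $g^\lambda$, using (A.6) before and after it:
$$\|Pg(M)\|_{\lambda p}\le C\|P(g^\lambda)(W)\|_p^{1/\lambda}\le C\|g(W+\xi')\|_{\lambda p_1}\le C\|g(V)\|_{\lambda^2p_1}.$$
Choose $\lambda>1$ with $\lambda^2p_1<p$.

(b) Let $\alpha>0$. The set $S=\{Pg\ge\alpha/2\}$ satisfies $\mathbb P(M\in S)\ge\alpha/2$. Hence $\mathbb P(\operatorname{dist}(W,S)\le L)\ge\alpha/2$. By Herbst's argument [12], $\operatorname{dist}(W,S)$ deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2L^2)}$. Therefore $\operatorname{dist}(M,S)\le C\sqrt{\log(2/\alpha)}$ with probability at least $3/4$. Now use (A.6) with $\lambda=2$ and $g^2\le g$.

(c) Scale so that $\|g\|_1=2$. The positive and negative parts $g_\pm$ then have mean one. With $T=(2\|g\|_p^p)^{1/(p-1)}\ge1$, the functions $\min\{g_\pm/T,1\}$ have mean at least $1/(2T)$. By (b), with probability at least $1/2$, both $Pg_+(M)$ and $Pg_-(M)$ are at least $(4T)^{-a_0}$. So
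$$\|Pg\|_1=2-2\,\mathbb E\min\{Pg_+(M),Pg_-(M)\}\le2-(4T)^{-a_0}.\qquad∎$$

The lemma applies to $M=\widetilde F_k(Z_{k-1})$. By tensorization, it also applies to a pair of independent copies, with $\sqrt2L$ in place of $L$. Part (a) and interpolation give $\vartheta\in(0,1)$ such that
$$\|P_kg\|_p\le\|P_kg\|_1^{1-\vartheta}\,(C\|g\|_{p_-})^\vartheta.\tag{A.7}$$

Let $\sigma_k^y(dz)=\mu_k(z)\mathcal H(dz)$ on $\mathsf M_k^y$. Its mass is at most $D^m$ by (A.1). For a terminal time $n$, let $\beta_k=Q_{k+1}^{y_{k+1}}\cdots Q_n^{y_n}1$, with $\beta_n=1$. Thus $\beta_k(z)$ is the density of $Y_{k+1:n}$ given $Z_k=z$.

**Lemma A.4.** *For $1\le p'<p<\infty$,*
$$\int\|fG_k\|_{\mathbb L_{p'}(\sigma_k^y)}\,dy\le C\|f\|_p,\qquad\int\|K_k^yf\|_{p'}\,dy\le C\|f\|_p,\qquad\int\|\beta_k\|_p\,dy_{k+1:n}\le C.$$

*Proof.* We first extend Theorem 3.2 from $\gamma$ to $\mu_k$. Let $t\ge1$, $R=2a_0t$, $M=\widetilde F_k(Z_{k-1})$ and
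$$\Xi(y)=\mathbb E\Big[\Big(\int_{\mathsf M_k^y}G_k^R\,\gamma(z-M)\,\mathcal H(dz)\Big)^{1/R}\Big].$$
Theorem 3.2, applied to the translates of $H_k$, gives $\int\Xi\le C$. For $\lambda>0$, the function
$$g(v)=D^{-m}\int_{\mathsf M_k^y}\mathbf 1_{\{G_k>\lambda\}}\gamma_{1/2}(z-v)\,\mathcal H(dz)$$
takes values in $[0,1]$ by (A.1). Its mean under $\bar\mu_k$ is $\alpha=D^{-m}\sigma_k^y(G_k>\lambda)$. Lemma A.3(b) gives $\Xi(y)\ge\frac34\lambda(\alpha/2)^{a_0/R}$. Hence $\sigma_k^y(G_k>\lambda)\le C\min\{1,(\Xi(y)/\lambda)^{2t}\}$, and so
$$\int\|G_k\|_{\mathbb L_t(\sigma_k^y)}\,dy\le C\int\Xi(y)\,dy\le C.$$

Now take $t=(1-1/p)/(1/p'-1/p)\ge1$. Hölder's inequality gives
$$\|fG_k\|_{\mathbb L_{p'}(\sigma_k^y)}\le\sigma_k^y(|f|^pG_k)^{1/p}\,\|G_k\|_{\mathbb L_t(\sigma_k^y)}^{1-1/p}.$$
By the coarea formula, $\int\sigma_k^y(|f|^pG_k)\,dy=\|f\|_p^p$. Hölder's inequality in $y$ then proves the first bound. The second follows because $\|K_k^yf\|_{p'}\le D^m\|fG_k\|_{\mathbb L_{p'}(\sigma_k^y)}$, by Jensen's inequality and (A.1).

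For the third, let $I_k=\int\|\beta_k\|_p\,dy_{k+1:n}$, so that $I_n=1$. Apply (A.7) to $\beta_{k-1}=P_kK_k^{y_k}\beta_k$ and integrate, noting that $\int\|\beta_{k-1}\|_1\,dy_{k:n}=1$. Hölder's inequality and the second bound give $I_{k-1}\le(CI_k)^\vartheta$. Since $\vartheta<1$, the sequence is bounded independently of $n$. ∎

### A.4 Forgetting

Qualitative filter stability without a likelihood is studied in [16]. We need a rate that is uniform over (A1). Fix $n$ and $\varphi$ with $|\varphi|\le1$, evaluate $\beta_k$ at the data, and put
$$\mathcal Y_k=\sigma(Y_{k+1:n}),\qquad\phi_k=Q_{k+1}\cdots Q_n\varphi/\beta_k,$$
with the convention $0/0=0$. By the Markov property, $\phi_k(Z_k)=\mathbb E[\varphi(Z_n)\mid Z_k,Y_{1:n}]$.

**Lemma A.5.** *For $0\le s\le k\le n$,*
$$\mathbb E|\phi_k(Z_k)-\pi_{s,n}(\varphi)|+\mathbb E|\pi_{k,n}(\varphi)-\pi_{s,n}(\varphi)|\le Ce^{-c(n-k)}.$$

*Proof.* We have $\pi_{s,n}(\varphi)-\pi_{k,n}(\varphi)=\mathbb E[\phi_k(Z_k)-\pi_{k,n}(\varphi)\mid\mathcal Y_s]$. So it suffices to bound the first term when $k=s<n$.

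*Step 1: a backward recursion.* Define the $\mathcal Y_k$-measurable functions
$$b_k=\beta_k/\mu_k(\beta_k),\qquad g_k=(\phi_k-\pi_{k,n}(\varphi))\,b_k.$$
The law of $Z_k$ given $\mathcal Y_k$ is $b_k\,d\mu_k$. Thus $\mu_k(g_k)=0$, and the quantity to be bounded is $\mathbb E\|g_s\|_1$.

The density of $Y_k$ given $\mathcal Y_k$ is $y\mapsto\bar\mu_k(K_k^yb_k)$. Put
$$\bar K_k=\frac{K_k^{Y_k}}{\bar\mu_k(K_k^{Y_k}b_k)},\qquad\bar b_k=\bar K_kb_k,\qquad\bar g_k=\bar K_kg_k-\bar\mu_k(\bar K_kg_k)\,\bar b_k.$$
Then $b_{k-1}=P_k\bar b_k$ and $g_{k-1}=P_k\bar g_k$.

*Step 2: a contracting quantity.* Let $(g\wedge b)(z,z')=g(z)b(z')-b(z)g(z')$. Set $u_k=\|g_k\wedge b_k\|_1$ and $\bar u_k=\|\bar g_k\wedge\bar b_k\|_1$. Integrating out $z'$ and using the triangle inequality give $\|g_k\|_1\le u_k\le2\|g_k\|_1$.

The number $u_k\le2$ is the mean absolute difference of two independent draws from the law of $\phi_k(Z_k)$ given $\mathcal Y_k$. Since $\bar g_k\wedge\bar b_k=(\bar K_k\otimes\bar K_k)(g_k\wedge b_k)$, the number $\bar u_k$ is at most the same quantity for the law given $\mathcal Y_{k-1}$. For a law with distribution function $\mathsf F$, the mean absolute difference is $2\int\mathsf F(1-\mathsf F)$, which is concave in $\mathsf F$. Hence $\mathbb E[\bar u_k\mid\mathcal Y_k]\le u_k$.

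Take $p=2$ in (A.7), with the corresponding $p_-$ and $\vartheta$. The function $\bar g_k\wedge\bar b_k$ has mean zero, and $P_k\otimes P_k$ maps it to $g_{k-1}\wedge b_{k-1}$. By Lemma A.3(c),
$$u_{k-1}\le e^{-\delta_k}\bar u_k,\qquad\delta_k=c\Big(\frac{\bar u_k}{\|\bar g_k\|_{p_-}\|\bar b_k\|_{p_-}}\Big)^{a_1}.$$
In the rest of the proof, sums run over $s<k\le n$, and $t=n-s$. Since $\delta_k$ is $\mathcal Y_{k-1}$-measurable, successive conditioning gives
$$\mathbb E\Big[u_s\exp\Big(\sum\delta_k\Big)\Big]\le u_n\le2.\tag{A.8}$$

*Step 3: the total contraction.* Let $B_k=\|b_k\|_2\ge1$, $w_k=\|g_k\|_2$ and
$$\zeta_k=1+\|\bar K_kb_k\|_{p_-}/B_k+\|\bar K_kg_k\|_{p_-}/w_k.$$
The second bound of Lemma A.4 gives $\mathbb E[\zeta_k\mid\mathcal Y_k]\le C$. By Markov's inequality, there is $C_1$ with $\mathbb P(\sum\log\zeta_k>C_1t)\le e^{-t}$. Also $\|\bar b_k\|_{p_-}\le\zeta_kB_k$ and $\|\bar g_k\|_{p_-}\le2\zeta_k^2B_kw_k$. Using (A.7) and $\bar u_k\ge u_{k-1}$, we obtain
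$$B_{k-1}\le(C\zeta_kB_k)^\vartheta,\qquad w_{k-1}\le u_{k-1}^{1-\vartheta}(C\zeta_k^2B_kw_k)^\vartheta,\qquad\delta_k\ge c\Big(\frac{u_{k-1}}{\zeta_k^3B_k^2w_k}\Big)^{a_1}.$$

Consider the event $\mathcal E=\{\sum\log\zeta_k\le C_1t,\ u_s\ge e^{-t}\}$, on which all these quantities are almost surely positive. Take logarithms and sum. As $B_n=1\le B_s$, the first inequality gives $\sum\log B_k\le Ct$. The second then gives
$$(1-\vartheta)\sum\log\frac{w_k}{u_{k-1}}\le Ct+\log\frac{w_n}{w_s}\le Ct,$$
because $w_n\le2$ and $w_s\ge u_s/2$. The third now gives $\sum\log(1/\delta_k)\le Ct$. By the arithmetic–geometric mean inequality, $\sum\delta_k\ge ct$ on $\mathcal E$.

By (A.8), $\mathbb E[u_s\mathbf 1_{\mathcal E}]\le2e^{-ct}$. The complement of $\mathcal E$ contributes at most $3e^{-t}$. Since $\|g_s\|_1\le u_s$, the proof is complete. ∎

### A.5 Proof of Theorem 3.1

Let $|\varphi|\le1$, $s=s(n)$ and $\eta_k=\eta_{s,k}$. Then $n-s\le2\ell$, and either $s=0$ or $n-s>\ell$. By Lemma A.5 and the choice of $\ell$,
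$$\mathbb E|\pi_{s,n}(\varphi)-\pi_n(\varphi)|^r\le Ce^{-c\ell}\le CN^{-r/2}.$$
It remains to compare $\pi_{s,n}^N$ with $\pi_{s,n}$.

*Step 1: a stopped martingale.* We use the standard decomposition for unnormalized particle measures [4]. Put $\eta_s^N=\mu_s$ and $\eta_k^N=\eta_{k-1}^N(1)N^{-1}\sum_i\Lambda_k^i$, with $\eta_k^N=0$ after the run dies. Let $\mathcal F_k$ be generated by $\mathcal Y_s$ and $\eta_s^N,\dots,\eta_k^N$. Given $\mathcal F_{k-1}$, the measures $\Lambda_k^i$ are independent and identically distributed. Proposition 3.1, with Cauchy–Schwarz over the at most $2D^m$ intersection points, gives
$$\mathbb E[\eta_k^N(f)\mid\mathcal F_{k-1}]=\eta_{k-1}^N(Q_kf),\qquad\operatorname{Var}[\eta_k^N(f)\mid\mathcal F_{k-1}]\le\frac{D^m}N\,\eta_{k-1}^N(1)\,\eta_{k-1}^N\big(Q_k(G_kf^2)\big).$$
In particular, $\mathbb E[\eta_k^N\mid\mathcal Y_s]=\eta_k$.

Let $\varsigma$ be the first $k\in(s,n]$ with $|\eta_k^N(1)/\eta_k(1)-1|>1/2$, or $\infty$ if there is none. Let $s<j\le n$, let $f$ be bounded and possibly dependent on the data, and put $f_k=Q_{k+1}\cdots Q_jf$. On $\{\varsigma\ge j\}$,
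$$\eta_j^N(f)-\eta_j(f)=\sum_{k=s+1}^j\mathbf 1_{\{\varsigma\ge k\}}\big[\eta_k^N(f_k)-\eta_{k-1}^N(Q_kf_k)\big].$$
The summands are martingale differences, and $\eta_{k-1}^N(1)\le\frac32\eta_{k-1}(1)$ on $\{\varsigma\ge k\}$. Hence
$$\mathbb E\Big[\mathbf 1_{\{\varsigma\ge j\}}\Big(\frac{\eta_j^N(f)-\eta_j(f)}{\eta_j(1)}\Big)^2\,\Big|\,\mathcal Y_s\Big]\le\frac CN\sum_{k=s+1}^jT_{k,j}(f),\qquad T_{k,j}(f)=\frac{\eta_{k-1}(1)\,\eta_k(G_kf_k^2)}{\eta_j(1)^2}.\tag{A.9}$$

*Step 2: moments over the data.* Let $\bar\varphi=\varphi-\pi_{s,n}(\varphi)$. We show that, for every $\varrho\in[1/2,1)$,
$$\mathbb E[T_{k,j}(1)^\varrho]\le C,\qquad\mathbb E[T_{k,n}(\bar\varphi)^\varrho]\le Ce^{-c(n-k)}.\tag{A.10}$$
The terminal time is arbitrary, so we may take $j=n$. Then $f_k=\beta_k\chi$, where $\chi=1$ if $f=1$, and $\chi=\phi_k-\pi_{s,n}(\varphi)$ if $f=\bar\varphi$. Put $t=\varrho/(1-\varrho)\ge1$ and
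$$\Upsilon(y_{k:n})=\|G_k\beta_k\|_{\mathbb L_{2t+1}(\sigma_k^{y_k})}.$$
The first and third bounds of Lemma A.4 give $\int\Upsilon\,dy_{k:n}\le C$. The law of $Z_k$ given $\mathcal Y_s$ is $\beta_k\,d\eta_k/\eta_n(1)$. Therefore
$$T_{k,n}(f)=A_1\,\mathbb E[A_2\,\chi(Z_k)^2\mid\mathcal Y_s],\qquad A_1=\frac{\Upsilon(Y_{k:n})\,\eta_{k-1}(1)}{\eta_n(1)},\qquad A_2=\frac{(G_k\beta_k)(Z_k)}{\Upsilon(Y_{k:n})}.$$

The ratio $\eta_n(1)/\eta_{k-1}(1)$ is the density of $Y_{k:n}$ given $Y_{s+1:k-1}$, so $\mathbb E[A_1]\le\int\Upsilon$. The joint law of $(Z_k,Y_{k:n})$ is $G_k\beta_k\,d\sigma_k^{y_k}\,dy_{k:n}$, so $\mathbb E[A_2^{2t}]=\int\Upsilon$. The inequalities of Hölder, Jensen and Cauchy–Schwarz give
$$\mathbb E[T_{k,n}(f)^\varrho]\le\mathbb E[A_1]^\varrho\ \mathbb E\big[A_2^t|\chi(Z_k)|^{2t}\big]^{1-\varrho}\le C\,\mathbb E\big[|\chi(Z_k)|^{4t}\big]^{(1-\varrho)/2}.$$
Since $|\chi|\le2$, Lemma A.5 yields (A.10). In particular, the variances used in Step 1 are almost surely finite.

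*Step 3: conclusion.* Apply (A.9) with $f=1$ and Chebyshev's inequality to each event $\{\varsigma=j\}$. Then use $\min\{1,x\}\le x^\varrho$ and (A.10), with $\varrho=(2+r)/4\in(r/2,1)$:
$$\mathbb P(\varsigma\le n)\le\mathbb E\min\Big\{1,\frac CN\sum_{s<k\le j\le n}T_{k,j}(1)\Big\}\le C\ell^2N^{-\varrho}\le CN^{-r/2}.$$
On $\{\varsigma\le n\}$ the error is at most $2$. On $\{\varsigma>n\}$ we have
$$|\pi_{s,n}^N(\varphi)-\pi_{s,n}(\varphi)|\le2|\eta_n^N(\bar\varphi)|/\eta_n(1),\qquad\eta_n(\bar\varphi)=0.$$
Conditional Jensen, (A.9) and (A.10) with $\varrho=r/2$ then give
$$\mathbb E\big[\mathbf 1_{\{\varsigma>n\}}|\pi_{s,n}^N(\varphi)-\pi_{s,n}(\varphi)|^r\big]\le\frac C{N^{r/2}}\sum_{k=s+1}^n\mathbb E\big[T_{k,n}(\bar\varphi)^{r/2}\big]\le\frac C{N^{r/2}}.$$
Every constant depends only on $(r,m,D,L)$. ∎
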